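# The Generalization Phase Diagram of Diagonal Linear Classification: Initialization Scale, Training Accuracy and Test Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the test error of a two-layer diagonal linear network depends jointly on its initialization scale $\alpha$ and its training loss $\epsilon$. The network is trained by gradient flow on the exponential loss, using $N$ Gaussian examples in dimension $d$ labelled by a $k$-sparse halfspace. For every $\alpha>0$ and every $\epsilon\le 1/(eN)$, the worst-case test error is, up to logarithmic factors in $d$,

$$\min\Big\{1,\ \frac kN+\Big(\frac{\mu d\sqrt k}{N}\Big)^{1/2}+\Big(\frac{k}{N\kappa^2}\Big)^{1/3}\Big\},\qquad \mu\approx\frac{\alpha^2}{\log(1/\epsilon)},\quad \kappa\approx1+\frac{\log_+(1/\alpha)}{\log\log(1/\epsilon)}.$$

The parameter $\mu$ is known to govern the transition from the kernel regime to the rich regime. The parameter $\kappa$ governs a further regime, in which gradient flow generalizes polynomially better than the $\ell_1$ max-margin classifier that it eventually approaches. With small enough initialization it attains the minimax rate $k/N$ in polynomial time, and continued training then makes it worse.

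## 1 Introduction

The implicit bias of gradient methods is studied in order to understand generalization. In classification, the usual route has two steps. One shows that training converges in direction to a max-margin predictor (Soudry et al., 2018; Lyu and Li, 2020), and then one bounds the test error of that predictor.

Moroshko et al. (2020) exposed a difficulty with this route. In diagonal linear networks, the predictor depends on both the **initialization scale** $\alpha$ and the **training accuracy** $\log(1/\epsilon)$. At depth two, as $\alpha\to\infty$, it moves from the $\ell_2$ to the $\ell_1$ max-margin classifier as $\alpha^2/\log(1/\epsilon)$ decreases. Beyond the kernel regime, their description assumes that the support vectors are stable. Their simulations show that the limits can require losses far below $10^{-100}$, and they leave open what the bias is at finite scale and accuracy.

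We study this question through the test error. How accurately must the network be trained before it generalizes? Is the rich limit the best place to stop? Is $\alpha^2/\log(1/\epsilon)$ the only relevant combination of the two hyper-parameters? For sparse halfspaces we answer these questions with matching upper and lower bounds on the actual trajectory. We assume nothing about its support vectors.

- Generalization begins at $\log(1/\epsilon)\approx\alpha^2d\sqrt k/N$. The worst-case error then decays like $(\log(1/\epsilon))^{-1/2}$ until it reaches the $\ell_1$ rate $(k/N)^{1/3}$.
- Small initialization improves on the $\ell_1$ rate by the factor $\kappa^{2/3}$. Once the data are fitted, the minimax rate is attained exactly when $\kappa$ is at least of order $N/k$, up to logarithmic factors.
- This improvement is transient. On isotropic data the error subsequently grows like $(\log\log(1/\epsilon))^{2/3}$, all the way back to the $\ell_1$ rate.

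**Notation.** We write $A\lesssim B$ if $A\le(\log d)^CB$ for an absolute constant $C$, and $A\asymp B$ if this holds in both directions. The letters $c,C$ denote positive absolute constants. Also $a_+=\max\{a,0\}$, $\log_+a=(\log a)_+$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. The vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere. Scalar functions act on vectors coordinatewise.

## 2 Generalization in the kernel and rich limits

**The rich limit.** For noiseless isotropic Gaussian data, Chinot et al. (2022) bound the error of the $\ell_1$ max-margin classifier by $(k/N)^{1/3}$, up to logarithms. Stojanovic et al. (2022) show that this is tight even for exactly sparse teachers. The minimax rate is $k/N$ (Long, 1995; Jacques et al., 2013). It is attained by algorithms that project explicitly onto sparse vectors (Matsumoto and Mazumdar, 2022; Chen and Yuan, 2024). The limit theory therefore suggests that a two-layer diagonal network is a suboptimal learner.

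**Before the limit.** Early-stopped diagonal networks have statistical guarantees in sparse regression (Vaškevičius et al., 2019) and sparse logistic regression (Ghosh et al., 2026). Wu et al. (2025) separate early stopping from interpolation for linear predictors with noisy labels. Zhou and Ge (2023) analyze the trajectory of a mixed linear and quadratic parametrization that interpolates noisy regression data. Our labels are noiseless, and the error changes polynomially while the training error stays at zero.

**Between the regimes.** Woodworth et al. (2020) describe the transition in regression, where depth two needs exponentially small initialization to approach $\ell_1$. Lyu et al. (2024) prove a delayed transition caused by weight decay. Kur et al. (2026) study delayed generalization through minimum-norm interpolation. To our knowledge, no earlier work gives matching bounds on classification error as a joint function of $\alpha$ and $\epsilon$.

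## 3 Diagonal linear networks and sparse halfspaces

Throughout, $2\le k\le N\le d/4$, and $d$ exceeds an absolute constant. A *problem* is a pair $(\Sigma,w^*)$ with

$$\Sigma\succeq I,\qquad \max_j\Sigma_{jj}\le\log^3d,\qquad \|w^*\|_0\le k,\qquad\|w^*\|_\Sigma=1 .$$

Features may be strongly correlated: we impose no incoherence condition and no further bound on the largest eigenvalue. The examples $(x_n,y_n)$, $n\le N$, are independent copies of $x\sim\mathcal N(0,\Sigma)$ and $y=\operatorname{sign}\langle w^*,x\rangle$. The test error is $\operatorname{err}(w)=\mathbb P(y\langle w,x\rangle\le0)$.

The network has parameters $u=(u_+,u_-)\in\mathbb R^{2d}$ and computes the linear predictor $w=u_+^2-u_-^2$. Starting from $u(0)=\alpha\mathbf 1$, we run gradient flow in $u$ on

$$\mathcal L(w)=\frac1N\sum_{n=1}^N\exp(-y_n\langle w,x_n\rangle).$$

The data are almost surely separable, so the loss decreases from $1$ to $0$ (Moroshko et al., 2020, Lemma 3). Let $w_{\alpha,\epsilon}$ be the predictor at the time when the loss equals $\epsilon$.

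We measure accuracy by $\tau=\max\{1,\log\frac1{N\epsilon}\}$, which satisfies $\tau\asymp1+\log(1/\epsilon)$. If $\epsilon\le1/(eN)$, every training example has margin at least $\tau$. Define

$$\mu=\frac{\alpha^2}{\tau},\qquad\kappa=1+\frac{\log_+(1/\alpha)}{\log(e\tau)},$$

$$\delta_1=\Big(\frac{\mu d\sqrt k}{N}\Big)^{1/2},\qquad\delta_2=\Big(\frac k{N\kappa^2}\Big)^{1/3},\qquad\delta=\min\Big\{1,\frac kN+\delta_1+\delta_2\Big\}.$$

## 4 Theoretical Analysis: Test Error at Every Scale and Accuracy

Our first result bounds all trajectories at all times.

**Theorem 1.** *For every problem, with probability at least $1-1/d$, simultaneously for all $\alpha>0$ and $\epsilon\in(0,1]$,*

$$\operatorname{err}(w_{\alpha,\epsilon})\lesssim\epsilon+\delta .$$

The proof is in Appendix D. Once the data are fitted, the bound cannot be improved at any pair $(\alpha,\epsilon)$.

**Theorem 2.** *For every $\alpha>0$ and $\epsilon\le1/(eN)$, there is a problem on which $\operatorname{err}(w_{\alpha,\epsilon})\gtrsim\delta$ with probability at least $3/4$.*

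The proof is in Appendix E.3. Together the two theorems give the following diagram, with boundaries understood up to logarithmic factors.

| Regime | Range | Worst-case test error |
|---|---|---|
| Kernel | $\mu\ge N/(d\sqrt k)$ | $1$ |
| Transition | $(N\sqrt k)^{1/3}/d\le\mu\le N/(d\sqrt k)$ | $(\mu d\sqrt k/N)^{1/2}$ |
| Rich | $\mu\le(N\sqrt k)^{1/3}/d$ and $\kappa\approx1$ | $(k/N)^{1/3}$ |
| Adaptive | $1\ll\kappa\le N/k$ | $(k/(N\kappa^2))^{1/3}$ |
| Minimax | $\kappa\ge N/k$ | $k/N$ |

**Leaving the kernel regime.** For a fixed dataset, Moroshko et al. place the transition at $\log(1/\epsilon)=\Theta(\alpha^2)$. The table shows how it depends on the size of the problem. The transition starts later by the factor $d\sqrt k/N$, and it extends over a further factor $(N/k)^{2/3}$ in accuracy.

**The adaptive regime.** The problem in Theorem 2 may depend on $(\alpha,\epsilon)$. The dependence on $\kappa$, however, is already attained on a single standard problem.

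**Theorem 3.** *Let $\Sigma=I$, and let $w^*$ have $k$ entries equal to $k^{-1/2}$. With probability at least $1-1/d$, for all $\alpha>0$ and $\epsilon\le1/(eN)$ with $\mu\le\exp(-\log^9d)$,*

$$\operatorname{err}(w_{\alpha,\epsilon})+\frac kN\ \asymp\ \frac kN+\Big(\frac k{N\kappa^2}\Big)^{1/3}.$$

The proof is in Appendix E.2. For $N/k\ge\log^9d$, compare the runs $(\alpha,\tau)=(1,e^{2N/k})$ and $(\alpha,\tau)=(e^{-N/k},1)$. They have the same $\mu$, but their rates are $(k/N)^{1/3}$ and $k/N$. So no family of predictors indexed by $\mu$ alone can account for the test error.

**The cost of reaching the rich limit.** Both rates also occur along a single trajectory.

**Corollary 4.** *Let $N/k\ge\log^9d$ and $\alpha=e^{-N/k}$. Each of the following holds with probability at least $1-1/d$.*

1. *For any given problem, $\operatorname{err}(w_{\alpha,\epsilon})\lesssim k/N$ for all $\epsilon\in[e^{-d},k/N]$. The loss reaches $k/N$ at a time $\lesssim N^2$.*
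2. *For the problem of Theorem 3 and all $\epsilon\le1/(eN)$,*

$$\operatorname{err}(w_{\alpha,\epsilon})+\frac kN\asymp\min\Big\{\frac kN\big(\log(e\tau)\big)^{2/3},\ \Big(\frac kN\Big)^{1/3}\Big\}.$$

The proof is in Appendix E.4.

## 5 Discussion

**Where $\kappa$ comes from.** The following is intuition only. The predictor has the form $w=2\alpha^2\sinh z$, where $z$ is an accumulated gradient. A coordinate affects margins of size $\tau$ once $|z_j|\approx2\log(1/\alpha)+\log\tau$. The teacher's coordinates acquire the first summand before the data are fitted. An irrelevant coordinate must acquire both summands afterwards. Late training thus resembles $\ell_1$ margin maximization with irrelevant coordinates made $\kappa$ times more expensive. Declèves et al. (2026) study a related weighted bias in regression, produced by pretraining.

To reach normalized margin $\gamma$, the network must correct about $N\gamma$ examples near the boundary, at an $\ell_1$ cost of $\gamma\sqrt{N\gamma}$. Equating $\kappa\gamma\sqrt{N\gamma}$ with the teacher's cost $\sqrt k$ gives $\gamma=\delta_2$. On test points these corrections act as noise.

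**How the proof works.** We write $z=X\nu$, where $\nu_n$ is the loss accumulated by example $n$, and we track $\|\nu\|_1$. A bound on this mass forces $w$ to be nearly sparse, and hence accurate. An accurate predictor leaves $z$ little room to move towards the teacher, which in turn limits the growth of the mass. Former support vectors are included in this accounting, so their stability is never needed.

**Limitations.** We treat gradient flow, depth two, Gaussian inputs and noiseless labels. The powers of $\log d$ are large and have not been optimized, so the results identify exponents and do not predict errors at small sizes. For $\mu>\exp(-\log^9d)$ our lower bound uses correlated features, and isotropic problems may be easier. We do not claim that the term $\epsilon$ in Theorem 1 is tight.

## Broader Impact

This work is theoretical. It shows that the generalization of a limiting max-margin predictor can be a poor guide to that of a trained model, even long after the model fits noiseless data.

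## References

- S. Boucheron, O. Bousquet, G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*.
- J. Chen, M. Yuan (2024). Optimal quantized compressed sensing via projected gradient descent. arXiv:2407.04951.
- G. Chinot, F. Kuchelmeister, M. Löffler, S. van de Geer (2022). AdaBoost and robust one-bit compressed sensing. *Mathematical Statistics and Learning*.
- A. Declèves, E. Boursier, N. Flammarion (2026). Statistical benefits of fine-tuning from pretrained initialization in diagonal linear networks. arXiv:2609.34756.
- A. Ghosh, B. Yu, M. Warmuth, P. Bartlett (2026). Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967.
- L. Jacques, J. Laska, P. Boufounos, R. Baraniuk (2013). Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Information Theory*.
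- G. Kur, I. Rugina, C. Dominé, M. Mondelli (2026). Grokking through the lens of minimum-norm interpolation. arXiv:2609.38453.
- P. Long (1995). On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Networks*.
- K. Lyu, J. Jin, Z. Li, S. Du, J. Lee, W. Hu (2024). Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*.
- K. Lyu, J. Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- N. Matsumoto, A. Mazumdar (2022). Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. *FOCS*.
- E. Moroshko, S. Gunasekar, B. Woodworth, J. Lee, N. Srebro, D. Soudry (2020). Implicit bias in deep linear classification: initialization scale vs training accuracy. arXiv:2007.06738.
- S. Osher, F. Ruan, J. Xiong, Y. Yao, W. Yin (2016). Sparse recovery via differential inclusions. *Applied and Computational Harmonic Analysis*.
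- D. Soudry, E. Hoffer, M. Nacson, S. Gunasekar, N. Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR*.
- S. Stojanovic, K. Donhauser, F. Yang (2022). Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783.
- T. Vaškevičius, V. Kanade, P. Rebeschini (2019). Implicit regularization for optimal sparse recovery. *NeurIPS*.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- B. Woodworth et al. (2020). Kernel and rich regimes in overparametrized models. *COLT*.
- J. Wu, P. Bartlett, M. Telgarsky, B. Yu (2025). Benefits of early stopping in gradient descent for overparameterized logistic regression. arXiv:2502.13283.
- M. Zhou, R. Ge (2023). Implicit regularization leads to benign overfitting for sparse linear regression. arXiv:2302.00257.

# Appendix

## A Outline

Appendix B fixes notation and a high-probability event for the data. Appendix C contains deterministic lemmas that hold on this event. Appendix D proves the upper bound, and Appendix E proves the lower bounds and the corollary.

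## B Preliminaries and Notation for the Proofs

Put $\lambda=\log d$, $\Lambda=\lambda^3$ and $\mu_0=e^{-\Lambda^3}$. Let $S$ be the support of $w^*$, and let $X\in\mathbb R^{d\times N}$ have columns $X_n=y_nx_n$. Write $B_\gamma=\{n:\langle w^*,X_n\rangle\le\gamma\}$. Note that $\|v\|_2\le\|v\|_\Sigma$, so $\|w^*\|_1\le\sqrt k$.

We decompose a predictor as $w=Rw^*+h$ with $h^\top\Sigma w^*=0$. Then $h_{S^c}=w_{S^c}$ and $\|h_S\|_1\le\sqrt k\|h\|_\Sigma$. The margin $y\langle w,x\rangle$ is distributed as $R|G_1|+\|h\|_\Sigma G_2$, for independent standard normal $G_1,G_2$. If $R>0$, the error equals $\pi^{-1}\arctan(\|h\|_\Sigma/R)$, and hence

$$\frac14\cdot\frac{\|h\|_\Sigma}{\|h\|_\Sigma+R}\le\operatorname{err}(w)\le\frac{\|h\|_\Sigma}{\|h\|_\Sigma+R}.\tag{1}$$

If $R\le0$, the error is at least $1/2$.

We use Maurey's sampling argument in the following form.

**Lemma 5.** *Let $A$ have at most $d$ rows, with entries bounded by $\Lambda$ in absolute value. Let $\|\cdot\|$ be an inner-product norm with $\|e_i\|\le\Lambda$ for all $i$. If $\|v\|_1\le B$ and $s\ge1$ is an integer, then some average $v'$ of $s$ vectors from $\{0,\pm Be_i\}$ satisfies*

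$$\max\{\|A(v-v')\|_\infty,\|v-v'\|\}\le\Lambda^2B/\sqrt s.$$

*Proof.* Average $s$ independent vectors from this set, each with mean $v$. The first bound fails with probability at most $2de^{-\Lambda^2/2}$, by Hoeffding's inequality. The second fails with probability at most $\Lambda^{-2}$, since $\mathbb E\|v-v'\|^2\le\Lambda^2B^2/s$. ∎

**Lemma 6.** *With probability at least $1-1/d$, all of the following hold.*

- **(E1)** *$\max_{j,n}|X_{jn}|\le\Lambda$, and $\|X\nu\|_2\ge\frac14\sqrt d\,\|\nu\|_2$ for all $\nu$.*
- **(E2)** *$|\langle v,X\nu\rangle|\le\Lambda(\|v\|_1\|\nu\|_2+\|v\|_\Sigma\|\nu\|_1)$ for all $v,\nu$.*
- **(E3)** *$|B_\gamma|\le4N\gamma$ for all $\gamma\ge\Lambda/N$. If also $\gamma\le1$, then $|B_\gamma|\ge N\gamma/10$.*
- **(E4)** *For all $s\ge1$, all $s$-sparse $v$ and all $a\in\mathbb R$,*
$$\mathbb P(y\langle v,x\rangle<a)\le\tfrac2N\big|\{n:\langle v,X_n\rangle<a\}\big|+\Lambda s/N.$$
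- **(E5)** *Let $M\ge1$, $\|\nu\|_1\le M$, $\|\nu\|_2\ge1/(4\Lambda)$ and $\|X\nu\|_\infty\le1$. Then at most $\Lambda^{10}M^2$ coordinates satisfy $|(X\nu)_j|\ge1-\Lambda^{-2}$.*

*Proof.* We show that each property fails with probability $O(d^{-2})$. Properties (E1), (E2) and (E5) are unchanged when columns of $X$ change sign, so we omit the labels in their proofs. We may then write $X=X'+G$, where $G$ is standard Gaussian and independent of $X'$. The Gaussian inequalities used below are in Vershynin (2018).

(E1) The entry bound is a union bound. For the second claim, condition on $X'$ and project onto a $(d-N)$-dimensional subspace orthogonal to its columns. The projected matrix is standard Gaussian. Except with probability $e^{-d/200}$, its least singular value is at least $\sqrt{d-N}-\sqrt N-\sqrt d/10\ge\sqrt d/4$.

(E2) Let $K^2=\max_j\Sigma_{jj}$. Consider the supremum of $\langle v,X\nu\rangle$ over $\|v\|_\Sigma\le1$, $\|v\|_1\le a$, $\|\nu\|_2\le1$ and $\|\nu\|_1\le b$. By Chevet's inequality, its mean is at most the sum of the two Gaussian widths, which is at most $C\sqrt\lambda(Ka+b)$. The supremum is a 1-Lipschitz function of $\Sigma^{-1/2}X$. Gaussian concentration and a union bound over dyadic $a\in[1/K,2\sqrt d]$ and $b\in[1,2\sqrt N]$ give

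$$|\langle v,X\nu\rangle|\le C\sqrt\lambda\,\big(K\|v\|_1\|\nu\|_2+\|v\|_\Sigma\|\nu\|_1\big)\quad\text{for all }v,\nu.\tag{2}$$

This implies (E2), since $K\le\lambda^{3/2}$.

(E3) We have $\mathbb P(|G_1|\le\gamma)\le0.8\gamma$, and this probability is at least $0.68\gamma$ for $\gamma\le1$. Apply Chernoff bounds on a dyadic grid, and use monotonicity in $\gamma$.

(E4) We use the Vapnik–Chervonenkis relative deviation bound (Boucheron et al., 2005). For a class with growth function $\Pi$, it implies that with probability $1-p$ every set $A$ in the class satisfies

$$\mathbb P(A)\le2\mathbb P_N(A)+4\log(4\Pi(2N)/p)/N,$$

where $\mathbb P_N$ is the empirical measure. Here $\Pi(2N)\le d^s(2N+1)^{s+1}\le d^{3s}$. Take $p=d^{-3}$ and a union bound over $s\le d$.

(E5) Put $\eta=\Lambda^{-2}$, $B=\lceil M\rceil$ and $q=\lceil\Lambda^8B^2\rceil$. Suppose that (E1) holds and that $\nu$ violates (E5). Lemma 5 gives a vector $\nu'$, in a fixed set of size at most $(2N+1)^q\le d^q$, such that $\|\nu'\|_2\ge1/(8\Lambda)$ and

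$$\|X\nu'\|_\infty\le1+\eta,\qquad\big|\{j:|(X\nu')_j|\ge1-2\eta\}\big|\ge\Lambda^9B^2.\tag{3}$$

Fix any $\nu'$ in this set with $\|\nu'\|_2\ge1/(8\Lambda)$, and condition on $X'$. The coordinates of $X\nu'$ are independent Gaussians with standard deviation at least $1/(8\Lambda)$. Let $E_j$ be the event $|(X\nu')_j|\in[1-2\eta,1+\eta]$, and let $F_j$ be the event $|(X\nu')_j|>1+\eta$.

For any $a\in\mathbb R$ and $0\le b\le24/\Lambda$,

$$\mathbb P(a\le G_1\le a+b)\le\mathbb P(G_1>a+b)+1/d.$$

This is immediate if $a\ge\sqrt{2\lambda}$. Otherwise, the Gaussian hazard rate on $[a,a+b]$ is at most $2+\sqrt{2\lambda}$, so $\mathbb P(G_1\ge a)\le2\mathbb P(G_1>a+b)$. Applying the inequality to both tails gives $\mathbb P(E_j)\le\mathbb P(F_j)+2/d$.

Let $Y_j$ equal $2$ on $E_j$, $0$ on $F_j$, and $1$ otherwise. Then $\mathbb E\prod_jY_j\le(1+2/d)^d\le e^2$. By Markov's inequality, (3) has probability at most $e^22^{-\Lambda^9B^2}$. Multiplying by $d^q$ and summing over the integers $B\ge1$ gives $O(d^{-2})$. ∎

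From now on we work on the event of Lemma 6.

## C Auxiliary lemmas

### C.1 The dynamics

Write $\epsilon(t)=\mathcal L(w(t))$, and regard $\tau,\mu,\kappa,\delta$ as functions of time. Define

$$\nu_n(t)=\frac4N\int_0^te^{-\langle w(s),X_n\rangle}ds,\qquad z=X\nu,\qquad m=\|\nu\|_1.$$

Gradient flow reads $\dot u_\pm=\pm\frac12u_\pm\circ\dot z$, where $\circ$ is the coordinatewise product. As in Moroshko et al. (2020), this gives

$$w=2\alpha^2\sinh z,\qquad\dot z=-4\nabla\mathcal L(w),\qquad\dot m=4\epsilon.$$

We also set

$$\Phi=2\alpha^2\sum_j(\cosh z_j-1),\qquad s_0=\lambda+\log_+(1/\mu),\qquad Z=s_0+2\log s_0.$$

Both $\tau$ and $Z$ are nondecreasing. At most $eN\epsilon$ examples have margin below $\tau$. This follows from Markov's inequality if $\tau=1$, and there are no such examples if $\tau>1$.

**Lemma 7.** *At all times:*

- (a) *$\dot\Phi\le\lambda\tau\dot m$ and $0\le\Phi\le\lambda\tau m$.*
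- (b) *$\|\nu\|_2\le4\|z\|_\infty$ and $\mu d\|\nu\|_2^2\le16\lambda m$.*
- (c) *$\|w_J\|_1\le2\lambda\tau\big(m+\sqrt{|J|\mu m}\big)$ for every $J\subseteq[d]$.*
- (d) *$\|z\|_\infty\le Z$.*

*Proof.* (a) Let $q_n=\langle w,X_n\rangle$. Concavity of $s\mapsto s\log(1/s)$ gives

$$\dot\Phi=\langle w,\dot z\rangle=\frac4N\sum_nq_ne^{-q_n}\le4\epsilon\log(1/\epsilon).$$

Now use $\log(1/\epsilon)\le\tau+\log N\le\lambda\tau$ and integrate.

(b) The first bound follows from (E1). The second follows from (E1), (a) and $\Phi\ge\alpha^2\|z\|_2^2$.

(c) Let $\Phi_j$ be the $j$th summand of $\Phi$. Then $w_j^2=\Phi_j^2+4\alpha^2\Phi_j$. Hence $\|w_J\|_1\le\Phi+2\alpha\sqrt{|J|\Phi}$, and (a) applies.

(d) Suppose $s=\|z\|_\infty\ge s_0$. By (a) and $m\le\sqrt N\|\nu\|_2\le4\sqrt Ns$,

$$e^s\le2+\Phi/\alpha^2\le2+4\lambda\sqrt Ns/\mu\le se^{s_0}.$$

Since $s\le s_0e^{(s-s_0)/2}$, we obtain $s-s_0\le2\log s_0$. ∎

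**Lemma 8.** *Every $\Delta\in\mathbb R^N_{\ge0}$ satisfies*

$$\|\Delta\|_1\le3\big(N\langle w^*,X\Delta\rangle\|\Delta\|_2^2\big)^{1/3}+\Lambda\|\Delta\|_2.$$

*Proof.* Assume $\Delta\ne0$ and put $P=\langle w^*,X\Delta\rangle$. All teacher margins are nonnegative. Splitting the examples into $B_\gamma$ and its complement, and using (E3), gives

$$\|\Delta\|_1\le P/\gamma+2\sqrt{N\gamma}\,\|\Delta\|_2\qquad(\gamma\ge\Lambda/N).$$

Choose $\gamma=\max\{\Lambda/N,\ (P^2/(N\|\Delta\|_2^2))^{1/3}\}$. ∎

### C.2 From mass to test error

For $w=w(t)$, define

$$H=\tau+\|h\|_\Sigma,\qquad\theta=\frac H{H+R_+}.$$

By (1), $\operatorname{err}(w)\le\theta$.

**Lemma 9.** *If $B\ge\sqrt k$ and $\|w_{S^c}\|_1\le BH$, then $\theta\le C(\epsilon+\Lambda^6B^2/N)$.*

*Proof.* Apply Lemma 5 to $w_{S^c}$, with $A=X^\top$ and $s=\lceil64\Lambda^4B^2\rceil$. After adding back $w_S$, we obtain a $(k+s)$-sparse vector $w'$ with

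$$\|X^\top(w-w')\|_\infty\le H/8,\qquad\|w-w'\|_\Sigma\le H/8.$$

At most $eN\epsilon$ examples have $w'$-margin below $\tau-H/8$. By (E4),

$$\mathbb P\big(y\langle w',x\rangle<\tau-H/8\big)\le2e\epsilon+\Lambda^6B^2/N.$$

Write $w'=R'w^*+h'$ as in Appendix B. Then $R'\le R_++H$ and $\|h'\|_\Sigma\ge\|h\|_\Sigma-H/8$. The event that $G_2\le-1$ and $|G_1|<\theta/2$ has probability at least $c\theta$. On this event,

$$R'|G_1|+\|h'\|_\Sigma G_2<H/2-\|h\|_\Sigma+H/8<\tau-H/8.$$

Comparing the two probabilities proves the claim. ∎

The next lemma verifies the hypothesis of Lemma 9. It treats concentrated and spread-out $\nu$ separately, which is how we handle strong correlations.

**Lemma 10.** *Suppose that $\mu\le\mu_0$, $M\ge\sqrt k$ and $m\le MZ$. Then*

$$\|w_{S^c}\|_1\le2\tau+\Lambda^5M\|h\|_\Sigma,\qquad\theta\le C(\epsilon+\Lambda^{16}M^2/N).$$

*Proof.* Let $J=\{j:|z_j|\ge(1-\Lambda^{-2})Z\}$. We have $\alpha^2e^Z=\tau ds_0^2$ and $Z\ge\Lambda^3$. Therefore, for $j\notin J$,

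$$|w_j|\le\tau dZ^2e^{-Z/\Lambda^2}\le\tau/d.$$

Thus $\|w_{J^c}\|_1\le\tau$.

If $\|\nu\|_2\ge Z/(4\Lambda)$, apply (E5) to $\nu/Z$. It gives $|J|\le\Lambda^{10}M^2$, so $\|w_{S^c}\|_1\le\tau+\Lambda^5M\|h\|_2$.

Otherwise, use $w_jz_j\ge0$ and (E2):

$$\frac34\big(\|w_{S^c}\|_1-\tau\big)\le\frac{\langle w_{S^c},z\rangle}Z=\frac{\langle h,X\nu\rangle-\langle h_S,z\rangle}Z\le\frac{\|h\|_1}4+\Lambda M\|h\|_\Sigma+\|h_S\|_1.$$

Substitute $\|h\|_1=\|w_{S^c}\|_1+\|h_S\|_1$ and $\|h_S\|_1\le M\|h\|_\Sigma$, and rearrange.

This proves the first claim in both cases. The second is Lemma 9 with $B=\Lambda^5M$. ∎

## D Proof of the upper bound

### D.1 Bounding the mass

**Lemma 11.** *At all times, $m\lesssim Z\sqrt{N\delta}$ and $\mu dm\lesssim\sqrt Z\,N\delta$.*

*Proof.* We use $N\delta\ge k$, $\delta\ge\delta_2$ and $\langle w^*,X\nu\rangle\le Z\sqrt k$.

**The second bound.** Let $Y=\mu dm$. Lemma 8 with $\Delta=\nu$, together with Lemma 7(b), gives

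$$Y\lesssim(NZ\sqrt k\,\mu d\,Y)^{1/3}+Y^{1/2}.$$

Hence $Y\lesssim\sqrt ZN\delta_1+1$. Lemma 7(b) and $m^2\le N\|\nu\|_2^2$ also give $Y\le16\lambda N$. These two estimates prove the second bound.

**The first bound when $\alpha^2>\mu_0$.** Here $\kappa\lesssim1$. Lemma 8 and $\|\nu\|_2\le4Z$ give

$$m\lesssim Z(N\sqrt k)^{1/3}\lesssim Z\sqrt{N\delta_2}.$$

**The first bound when $\alpha^2\le\mu_0$.** Now $\mu\le\mu_0$ at all times. Fix a time $T$, and put

$$a=\log(1/\alpha^2),\qquad\beta=1-\frac a{Z(T)},\qquad\bar k=k+(N\beta\sqrt k)^{2/3}.$$

At time $T$ we have $s_0=\lambda+a+\log\tau\ge\kappa\log(e\tau)$. Since $\log s_0\le\lambda+s_0/d$,

$$\beta\le\frac{\lambda+\log\tau+2\log s_0}{s_0}\le\frac{3\lambda}\kappa+\frac2d.$$

Consequently $\bar k\lesssim N\delta(T)$, and it suffices to prove $m(T)\lesssim Z(T)\sqrt{\bar k}$. Note also that $\beta\sqrt k\le\bar k^{3/2}/N$.

Set $M=\Lambda\sqrt{\bar k}$ and $\epsilon_1=\Lambda^{16}M^2/N$. Let $t_1$ be the earlier of $T$ and the first time at which $\epsilon\le\epsilon_1$. On $[0,t_1]$ the loss is at least $1/N$, so $\tau=1$ and $Z$ equals a constant $Z_0$. On this interval define

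$$\Psi=\|w^*\|_1-\frac{\langle w^*,z\rangle}{Z_0}=\sum_{j\in S}|w_j^*|\Big(1-\frac{\operatorname{sign}(w^*_j)z_j}{Z_0}\Big).$$

Osher et al. (2016) use a potential of this form for inverse scale space regression. Each bracket lies in $[0,2]$. The function $\Psi$ is nonincreasing, because $\dot\nu\ge0$ and the teacher margins are nonnegative. Thus $0\le\Psi\le\sqrt k$.

*Step 1: small mass implies small potential.* We claim that for $t\le t_1$,

$$m\le MZ_0\quad\Longrightarrow\quad\Psi\le C\sqrt{\bar k}\,(\epsilon+\epsilon_1).\tag{4}$$

By Lemma 10 and $\beta\sqrt k\le\sqrt{\bar k}\,\epsilon_1$, it is enough to show $\Psi\le2\beta\sqrt k+4\sqrt k\,\theta$. This is clear if $\theta\ge1/2$. Otherwise $R>H$ and $H/R\le2\theta$.

Consider $j\in S$ with $R|w_j^*|\ge|h_j|+1/d$. Then $w_j$ has the sign of $w_j^*$, and $|w_j|\ge1/d$. Hence $\operatorname{sign}(w_j^*)z_j\ge a-\lambda$. Since $Z_0-a\ge\lambda$, the bracket of $j$ is at most $2(1-a/Z_0)\le2\beta$.

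The remaining coordinates of $S$ satisfy $\sum|w_j^*|\le(\|h_S\|_1+k/d)/R\le\sqrt kH/R$. They contribute at most $4\sqrt k\,\theta$ to $\Psi$. This proves (4).

*Step 2: the mass stays small until $t_1$.* We may assume $t_1>0$, so that $\epsilon\ge\epsilon_1$ on $[0,t_1]$. For $0<\rho\le N/\Lambda$, property (E3) gives

$$\mathcal L(\rho w^*)\le\sum_{i\ge0}e^{-i}\frac{4(i+1)}\rho\le\frac{11}\rho.$$

Take $\rho=22/\epsilon$. Convexity of $\mathcal L$ gives $\epsilon/2\le\langle\nabla\mathcal L(w),w-\rho w^*\rangle$, which is the inequality

$$\frac{\dot m}2\le-\frac{22Z_0\dot\Psi}\epsilon-\dot\Phi.$$

As long as $m\le MZ_0$, (4) implies $\epsilon\ge c(\Psi/\sqrt{\bar k}+1/N)$. Integrating, and using $\Phi\ge0=\Phi(0)$, we get

$$m\le CZ_0\int_0^{\sqrt{\bar k}}\frac{d\psi}{\psi/\sqrt{\bar k}+1/N}\le C\lambda Z_0\sqrt{\bar k}\le\frac{MZ_0}2.$$

By continuity, $m$ never reaches $MZ_0$ on $[0,t_1]$.

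*Step 3: the mass after $t_1$.* Suppose $t_1<T$. Then $\epsilon(t_1)\le\epsilon_1$, and (4) gives $\Psi(t_1)\lesssim\bar k^{3/2}/N$. Let $\Delta=\nu(T)-\nu(t_1)$ and $Z=Z(T)$. Since $0\le\Delta\le\nu(T)$, we have $\|\Delta\|_2\le4Z$. Moreover,

$$\langle w^*,X\Delta\rangle\le(Z-Z_0)\|w^*\|_1+Z_0\Psi(t_1)\le Z\big(\beta\sqrt k+\Psi(t_1)\big)\lesssim\frac{Z\bar k^{3/2}}N.$$

Lemma 8 gives $\|\Delta\|_1\lesssim Z\sqrt{\bar k}$. Adding the bound of Step 2 completes the proof. ∎

### D.2 Proof of Theorem 1

If $\mu\le\mu_0$, apply Lemma 10 with $M=\max\{\sqrt k,m/Z\}$. Lemma 11 gives $M^2\lesssim N\delta$, so $\theta\lesssim\epsilon+\delta$.

If $\mu>\mu_0$, then $Z\lesssim1$. Lemmas 7(c) and 11 give $\|w\|_1\lesssim\tau\sqrt{N\delta}$. Lemma 9 again yields $\theta\lesssim\epsilon+\delta$.

The event of Lemma 6 depends on neither $\alpha$ nor $\epsilon$, so the bound holds for all of them simultaneously. ∎

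## E Proofs of the lower bounds

Call a problem *flat* if $|S|=k$, $w^*=k^{-1/2}\mathbf 1_S$, and the features in $S$ are standard normal and independent of all other features and of each other. In a flat problem, $R=\langle w,w^*\rangle\le\|w_S\|_1/\sqrt k$ and $\|w_{S^c}\|_\Sigma\le\|h\|_\Sigma$.

### E.1 The network corrects a wide band of examples

**Lemma 12.** *Consider a flat problem. Suppose that $\epsilon\le1/(eN)$ and $N\delta\ge\Lambda^{C_0}k$, where $C_0$ is a sufficiently large absolute constant. Then*

$$R_+\lesssim\frac\tau\delta,\qquad\tau\lesssim\|h\|_\Sigma+\frac{\|w_{S^c}\|_1}{\sqrt{N\delta}}.\tag{5}$$

*The implied factors do not depend on $C_0$.*

*Proof.* For the first claim we show $\|w_S\|_1\lesssim\tau\sqrt k/\delta$. The hypothesis gives $k/N\le\delta/4$, so $\delta\le4\max\{\delta_1,\delta_2\}$. We also use the identity $\kappa\sqrt{N\delta_2}=\sqrt k/\delta_2$.

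**The case $\mu>\mu_0$.** Here $Z\lesssim1$. If $\delta_2\ge\delta_1$, Lemma 11 gives $m\lesssim\sqrt{N\delta_2}\lesssim\sqrt k/\delta$. If $\delta_1>\delta_2$, it gives

$$m\lesssim\frac{N\delta}{\mu d}=\frac{\delta\sqrt k}{\delta_1^2}\lesssim\frac{\sqrt k}\delta.$$

In both cases it also gives $\mu m\lesssim1$. Apply Lemma 7(c) with $J=S$.

**The case $\mu\le\mu_0$.** Here $\delta_1\le k/N$, so $\delta_2\le\delta\le2\delta_2$. Let $\Gamma=\|u\|_2^2=\Phi+2d\alpha^2$, which is at least $\|w\|_1$. Let $T$ be the current time, and let $t_2\le T$ be the time at which $\epsilon=1/(eN)$.

After $t_2$ the ratio $\tau/\Gamma$ is nondecreasing. This is the margin monotonicity of Lyu and Li (2020). Indeed, all margins are at least $\tau$, so $\dot\Gamma\ge4\epsilon\tau$. Also $\dot\Gamma^2\le4\Gamma\|\dot u\|_2^2=4\Gamma\epsilon\dot\tau$. Together these give $\dot\Gamma/\Gamma\le\dot\tau/\tau$.

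Put $\bar m=\max\{1,m(T)\}$, $\bar\alpha=\max\{1,\alpha\}$ and $Y=\lambda\tau(T)\bar m/\Gamma(T)$. Lemma 7(a) and the monotonicity imply

$$Y\ge\frac12,\qquad\Gamma(t_2)\le3d\bar\alpha^2\bar m,\qquad\log\frac{\Gamma(T)}{\Gamma(t_2)}\le\int_{t_2}^T\frac{\lambda\tau\dot m}\Gamma\,dt\le Y.$$

Substituting $\Gamma(T)=\lambda\tau\bar m/Y$ gives $\log(\tau/\bar\alpha^2)\le Y+\log Y+\lambda$ at time $T$. Thus $b=1+\log(\tau/\bar\alpha^2)$ satisfies $1\le b\lesssim Y$.

Checking $\alpha\ge1$ and $\alpha<1$ separately shows $s_0\le(\lambda+2\kappa)b$. Hence $Z\lesssim\kappa Y$. By Lemma 11,

$$\|w\|_1\le\frac{\lambda\tau\bar m}Y\lesssim\tau\kappa\sqrt{N\delta}\lesssim\frac{\tau\sqrt k}\delta.$$

**The second claim.** By the first claim, there is an absolute constant $C_1\ge0$ such that $\gamma=\delta/\Lambda^{C_1}$ satisfies $R_+\gamma\le\tau/2$. For $C_0\ge C_1+1$ we have $\Lambda/N\le\gamma\le1$. Every $n\in B_\gamma$ has $\langle h,X_n\rangle\ge\tau/2$. Applying (E2) to $h$ and the indicator of $B_\gamma$ gives

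$$\frac\tau2\le\Lambda\Big(\frac{\|h\|_1}{\sqrt{|B_\gamma|}}+\|h\|_\Sigma\Big).$$

Finally, $|B_\gamma|\gtrsim N\delta$ by (E3), and $\|h_S\|_1\le\sqrt{N\delta}\,\|h\|_\Sigma$. ∎

Under the hypotheses of Lemma 12, inequality (1) and the first part of (5) show that

$$\|h\|_\Sigma\gtrsim\tau\quad\Longrightarrow\quad\operatorname{err}(w)\gtrsim\delta.\tag{6}$$

### E.2 Proof of Theorem 3

Here $\mu\le\mu_0$, so $\delta_1\le k/N$ and $\delta\asymp k/N+\delta_2$. The upper bound follows from Theorem 1. The lower bound is trivial if $N\delta<\Lambda^{C_0}k$.

Otherwise, Lemmas 10 and 11 give $\|w_{S^c}\|_1\lesssim\tau+\sqrt{N\delta}\,\|h\|_\Sigma$. Inserting this in (5) gives

$$\tau\lesssim\|h\|_\Sigma+\tau\Lambda^{-C_0/2},$$

with an implied factor independent of $C_0$. For large $C_0$ the last term can be absorbed, and (6) applies. ∎

### E.3 Proof of Theorem 2

Fix $\alpha$ and $\epsilon$. This fixes $\mu$ and $\delta$. We distinguish three cases.

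**The case $N\delta<\Lambda^{C_0}k$.** We use the standard counting argument (Long, 1995; Jacques et al., 2013). Let $\Sigma=I$, and draw $w^*$ uniformly from the unit sphere on $k$ fixed coordinates. Given the inputs, there are at most $2(eN/(k-1))^{k-1}$ labelings, and hence at most this many outputs.

The teachers within angle $\varphi$ of one output lie in a cap of radius $2\varphi$. This cap has measure at most $(2\varphi)^{k-1}/2$. For $\varphi=(k-1)/(8eN)$, the output is therefore within angle $\varphi$ of $w^*$ with probability at most $1/4$. So for some fixed teacher, $\operatorname{err}(w)\ge\varphi/\pi\gtrsim\delta$ with probability at least $3/4$.

**The case $N\delta\ge\Lambda^{C_0}k$ and $\mu\le\mu_0$.** Appendix E.2 proves $\operatorname{err}(w)\gtrsim\delta$ for the isotropic flat problem.

**The case $N\delta\ge\Lambda^{C_0}k$ and $\mu>\mu_0$.** Let $r=\lceil\Lambda^{C_2}N\delta\rceil$ for a large absolute constant $C_2$, and write $v=w_{S^c}$. We construct a flat problem on which

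$$\|v\|_1\le\sqrt r\,\|v\|_\Sigma\qquad\text{or}\qquad\|v\|_1\lesssim\frac{\tau N\delta}{\sqrt r},\tag{7}$$

with an implied factor independent of $C_2$. This suffices. Under the first alternative, (5) gives $\tau\lesssim\|h\|_\Sigma$. Under the second, it gives $\tau\lesssim\|h\|_\Sigma+\tau\Lambda^{-C_2/2}$, and the last term can be absorbed. In either case (6) applies.

If $r>d-k$, take $\Sigma=I$. The first alternative then holds by Cauchy–Schwarz.

Otherwise, split $S^c$ into $r$ groups whose sizes differ by at most one. For $j$ in group $i$, let

$$x_j=g_j+\lambda\xi_i,$$

where all $g_j$ and $\xi_i$ are independent standard normal variables. Then $\Sigma\succeq I$ and $\Sigma_{jj}\le1+\lambda^2\le\lambda^3$. If $V\in\mathbb R^r$ lists the sums of $v$ over the groups, then $\|v\|_\Sigma^2=\|v\|_2^2+\lambda^2\|V\|_2^2$.

Let $G\in\mathbb R^{(d-k)\times N}$ and $\Xi\in\mathbb R^{r\times N}$ contain the sampled values of $g$ and $\xi$, multiplied by the labels. With probability $1-O(d^{-2})$, both matrices satisfy (2) with identity covariance, $\|G\|_{\rm op}\le3\sqrt{d-k}$, and

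$$\frac{\|\Xi\nu\|_1}r\ge\frac{\|\nu\|_2}2-C\sqrt{\frac\lambda r}\,\|\nu\|_1\quad\text{for all }\nu.\tag{8}$$

To verify (8), omit the labels and consider

$$\sup_{\|\nu\|_1\le1}\Big|\|\Xi\nu\|_1/r-\sqrt{2/\pi}\,\|\nu\|_2\Big|.$$

Symmetrization and contraction bound its mean by $C\sqrt{\lambda/r}$. It is $r^{-1/2}$-Lipschitz in $\Xi$, so Gaussian concentration gives (8).

Now take $\nu$ on the trajectory, and put $\sigma=\max\{\|\nu\|_2,\lambda m/\sqrt r\}$. Applying (2) to $G$ and to $\Xi$, with $\|V\|_1\le\sqrt r\|V\|_2$, gives

$$\sum_{j\notin S}|v_j||z_j|=\langle v,G\nu\rangle+\lambda\langle V,\Xi\nu\rangle\le C\sqrt\lambda\,\sigma\big(\|v\|_1+\sqrt r\,\|v\|_\Sigma\big).$$

Suppose that the first alternative in (7) fails. Then $v\ne0$ and

$$\sum_{j\notin S}|v_j||z_j|\le C\sqrt\lambda\,\sigma\|v\|_1.\tag{9}$$

We claim that $\sigma\ne\|\nu\|_2$. Suppose otherwise. Every group has at least $(d-k)/(2r)$ members, so (8) gives

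$$\frac1{d-k}\sum_{j\notin S}|z_j|\ge\frac{\lambda\|\Xi\nu\|_1}{2r}-3\sigma\ge\Big(\frac\lambda8-3\Big)\sigma.$$

The weight $|v_j|$ is an increasing function of $|z_j|$. By Chebyshev's sum inequality, the left side of (9) is then at least $(\lambda/8-3)\sigma\|v\|_1$. This contradicts (9) for large $d$.

Hence $\sigma=\lambda m/\sqrt r$. By (9) and Markov's inequality, at least half of $\|v\|_1$ lies on coordinates with $|z_j|\le\lambda^2m/\sqrt r$. Since $Z\lesssim1$, Lemma 11 gives $m\lesssim\sqrt{N\delta}$, so this threshold is at most $1$ when $C_2$ is large. On these coordinates $|v_j|\le3\alpha^2|z_j|$. Using Lemma 11 once more,

$$\|v\|_1\le\frac{6\lambda^2\alpha^2dm}{\sqrt r}=\frac{6\lambda^2\tau\cdot\mu dm}{\sqrt r}\lesssim\frac{\tau N\delta}{\sqrt r}.$$

The factors in Lemmas 11 and 12 are the same for all problems, so they do not depend on $C_2$. This proves (7). All the events used hold together with probability at least $3/4$. ∎

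### E.4 Proof of Corollary 4

Here $\mu\le\alpha^2\le\mu_0$ and $\kappa=1+N/(k\log(e\tau))$. Part 2 follows by substitution in Theorem 3.

For $\epsilon\ge e^{-d}$ we have $\log(e\tau)\le1+\lambda$, so $\delta\lesssim k/N$. Theorem 1 then gives the error bound in part 1.

Finally, let $T$ be the time at which the loss equals $k/N$. Since $\dot m=4\epsilon$, we have $T\le Nm(T)/(4k)$. At time $T$, Lemma 11 gives $m\lesssim Z\sqrt k\lesssim N/\sqrt k$. Hence $T\lesssim N^2$. ∎
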